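\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{An exponential gap between linear and nonlinear
conjugate gradient on nearly quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\renewcommand\b{{\bf b}}
\renewcommand\c{{\bf c}}
\newcommand\e{{\bf e}}
\newcommand\g{{\bf g}}
\newcommand\q{{\bf q}}
\renewcommand\u{{\bf u}}
\renewcommand\v{{\bf v}}
\newcommand\x{{\bf x}}
\newcommand\y{{\bf y}}
\newcommand\z{{\bf z}}
\newcommand\R{{\mathbb{R}}}
\newcommand\Q{{\mathcal{Q}}}
\newcommand\eps{\epsilon}
\newcommand\dist{{\rm dist}}
\newcommand\spn{{\rm span}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eref}[1]{$(\ref{#1})$}

\begin{document}
\maketitle
\begin{abstract}
Linear conjugate gradient (CG) minimizes a strongly convex quadratic in $d$
steps if its Hessian has $d$ distinct eigenvalues, whatever the condition
number $\kappa$. Nonlinear CG methods are built in the hope that such speed
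persists on functions that are close to quadratic. We prove that no
deterministic first-order method has this property. Consider smooth strongly
convex functions whose Hessians all agree to within a factor $1+1/\kappa$ and
each have only $O(\log^3\kappa)$ distinct eigenvalues. Every deterministic
method needs $\Omega(\sqrt\kappa)$ steps on this class, even with exact line
searches and subspace minimizations, so none improves on accelerated gradient.
A single function defeats the classical nonlinear CG and quasi-Newton methods
simultaneously.

The obstruction is determinism. The lower bound holds under a mild regularity
condition with which a method that draws one random point needs only
$O(\log^3\kappa)$ gradients. We also find what becomes of finite termination
when $d$ is small and the Hessians agree to within a fixed factor close to one:
the $d$ steps of linear CG turn into $(\log\kappa)^{\Theta(d)}$ deterministic
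steps.
\end{abstract}

\section{Nonlinear conjugate gradient}

The conjugate gradient method (CG) of Hestenes and Stiefel \cite{HS} minimizes
a quadratic $f(\x)=\x^TA\x/2-\b^T\x$ whose Hessian has its eigenvalues in
$[\ell,L]$, $\ell>0$. Write $\kappa=L/\ell$, let $\x^*$ be the minimizer, and
measure progress by
$$R(\x)=\frac{f(\x)-f(\x^*)}{f(\x_0)-f(\x^*)}.$$
CG has two kinds of guarantee. The first is that $R(\x_k)\le\eps$ after
$O(\sqrt\kappa\log(1/\eps))$ steps. The second kind depends on the distribution
of the eigenvalues. Its basic instance is finite termination: if $A$ has $d$
distinct eigenvalues, then $\x_d=\x^*$.

Nemirovsky and Yudin \cite{NY} and Nesterov \cite{Nes} extended the first
guarantee to all smooth strongly convex functions. Karimi and Vavasis
\cite{KV16} showed that one potential proves it for both CG and Nesterov's
accelerated gradient method. They proposed looking for a nonlinear CG method
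that coincides with linear CG on quadratics and keeps the accelerated bound in
general, and they later constructed such methods \cite{KV17,KV21}. The reason
for wanting to coincide with linear CG is the hope of inheriting the second kind
of guarantee when $f$ is not exactly quadratic. This paper asks whether any
method can inherit finite termination, even approximately.

We pose the question under very favorable hypotheses. Throughout,
$\kappa\ge256$ and $0<\eta\le1/10$, and logarithms are natural. Let
$\Q(\eta,d)$ be the class of $C^\infty$ functions $f:\R^n\to\R$, for any $n$,
with the following properties.
\begin{itemize}
\item[(Q1)] $\ell I\preceq\nabla^2f(\x)\preceq LI$ for all $\x$.
\item[(Q2)] $\nabla^2f(\y)\preceq(1+\eta)\nabla^2f(\x)$ for all $\x,\y$.
\item[(Q3)] For every $\x$, the matrix $\nabla^2f(\x)$ has at most $d$ distinct
eigenvalues.
\item[(Q4)] At least nine tenths, by volume, of the points $\x$ in the unit ball
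centered at $\x_0$ satisfy
$\Vert\nabla^2f(\y)-\nabla^2f(\x)\Vert\le\kappa L\Vert\y-\x\Vert$ for all $\y$.
\end{itemize}
By (Q2), $f$ is so close to quadratic that one Newton step from any point
reduces $R$ by a factor $O(\eta^2)$. By (Q3), linear CG solves every Newton
system in $d$ steps. Condition (Q4) is a weak form of Lipschitz continuity of
the Hessian. Our main result is that none of this helps a deterministic method.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$0<\eps<1$,
$$d\ge C(\log\kappa)^2\log\frac{\kappa}{\eta\eps},\qquad
N=\left\lfloor\frac{\sqrt\kappa}{100}\log\frac1\eps\right\rfloor.$$
For every deterministic first-order method there is an $f\in\Q(\eta,d)$ such
that $R(\x_k)\ge\eps$ for $k=0,\ldots,N$. An exact line search, or an exact
minimization over the span of earlier gradients, counts as one step.
\end{theorem}

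Accelerated gradient attains this bound up to a constant factor. For the
classical methods the hard function need not depend on the method, and the
starting point can be deep inside the region where Newton's method converges
quadratically.

\begin{theorem}\label{thm:one}
Let $\eps,d,N$ be as in Theorem~\ref{thm:main}. There is one function
$f\in\Q(\eta,d)$ on which $R(\x_k)\ge\eps$, $k\le N$, holds for all of the
following: the Fletcher--Reeves, Polak--Ribi\`ere and Hestenes--Stiefel methods
with exact line search; BFGS and limited-memory BFGS with exact line search and
scalar initial matrices; and minimization over the span of all earlier
gradients. Its Hessian has a global Lipschitz constant $M$ with
$M\Vert\x_0-\x^*\Vert\le\eta\ell$.
\end{theorem}

The class is nevertheless easy once a random choice is allowed.

\begin{theorem}\label{thm:rand}
There is a method that draws one random point and, for every $f\in\Q(\eta,d)$,
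with probability at least $9/10$ produces iterates with
$R(\x_k)\le(3\eta)^{2k}$ for all $k$. It uses $1+k(d+1)$ gradients to produce
$\x_k$. If the Hessian has a known global Lipschitz constant, then no random
choice is needed.
\end{theorem}

For example, take $\eta=\eps=1/\kappa$ and $d$ of order $\log^3\kappa$. The
deterministic complexity of $\Q(\eta,d)$ is then
$\Theta(\sqrt\kappa\log\kappa)$, and the randomized complexity is
$O(\log^3\kappa)$. In contrast, on the class of all smooth strongly convex
functions, randomization does not remove the factor $\sqrt\kappa$ \cite{Sim}.

When $d$ is small, deterministic methods can exploit (Q3), but at a cost
exponential in $d$.

\begin{theorem}\label{thm:small}
For each $\eta$ there is a $\kappa_0$ such that, if $\kappa\ge\kappa_0$ and
$6\le d\le(\log\kappa)^{1/3}$, then the least number of steps in which a
deterministic method can guarantee $R\le1/3$ on $\Q(\eta,d)$ lies between
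$(\log\kappa)^{d/40}$ and $(\log\kappa)^{4d}$.
\end{theorem}

Earlier negative results on nonlinear CG \cite{NY,DFST} concern particular
methods on general strongly convex functions. On the positive side, Cohen
\cite{Cohen} proved $n$-step quadratic convergence of restarted nonlinear CG in
a sufficiently small neighborhood of the minimizer. Global bounds that use the
Hessian spectrum were obtained by Kelner et al.\ \cite{BSLS} for sums of
functions on orthogonal subspaces, by Oymak \cite{Oymak} for two clusters with
weak coupling, and by Liu et al.\ \cite{AGMAS} for decaying eigenvalues and a
Lipschitz Hessian. These three works rely on wide gaps or on decay rather than
on exact multiplicities, so they do not conflict with Theorem~\ref{thm:main}.

The closest idea to ours comes from rounding error analysis. Greenbaum
\cite{Greenbaum} showed that CG in finite precision behaves like exact CG on a
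larger matrix whose eigenvalues lie in tiny intervals around those of $A$. We
show that a nonlinearity can impose the same replacement on {\em every}
deterministic method, although no Hessian of $f$ has more than three times as
many distinct eigenvalues as $A$. Musco, Musco and Sidford \cite{MMS} proved
that polylogarithmically many tiny intervals can force polynomials of degree a
power of $\kappa$. We need, and prove, the full power $\sqrt\kappa$.

Section~\ref{sec:cg} collects facts about linear CG, and
Section~\ref{sec:frame} gives a framework containing all deterministic methods.
Sections~\ref{sec:pot} and~\ref{sec:interp} develop the two main tools, a
logarithmic potential and an interpolation lemma. The lower bounds are proved
in Section~\ref{sec:lower} and the upper bounds in Sections~\ref{sec:newton}
and~\ref{sec:rec}. Section~\ref{sec:disc} discusses consequences and
limitations.

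\section{Linear conjugate gradient method}\label{sec:cg}

For positive definite $H$, write $\Vert\x\Vert_H^2=\x^TH\x$. On a quadratic with
Hessian $H$, the $k$th CG iterate minimizes $\Vert\x-\x^*\Vert_H$ over the
points with $\x-\x^*=p(H)(\x_0-\x^*)$, where $\deg p\le k$ and $p(0)=1$. Finite
termination follows by taking a $p$ that vanishes on the spectrum. If
$E_k=\Vert\x_k-\x^*\Vert_H^2$ and the spectrum lies in $[\ell,L]$, then
\begin{equation}
\Vert\x_i-\x_j\Vert_H^2=E_i-E_j\ge E_i/\kappa\qquad(i<j).
\label{eq:cgsep}
\end{equation}
The equality holds because $\x_j$ is an $H$-orthogonal projection of $\x^*$.
The inequality holds because a CG step is at least as good as a gradient step
with stepsize $1/L$. All the methods listed in Theorem~\ref{thm:one} generate
the CG iterates when applied to a quadratic \cite{NW,Naz}.

We also need the following case of a bound of Farrell \cite{Farrell}.

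\begin{lemma}\label{lem:count}
Let $A$ and $P$ be symmetric. If $A$ has at most $m$ distinct eigenvalues and
$P$ has rank at most $2$, then $A+P$ has at most $3m$ distinct eigenvalues.
\end{lemma}

Indeed, let $V$ be the sum of the projections of the range of $P$ onto the
eigenspaces of $A$. Then $\dim V\le2m$, and $V$ is invariant under $A$ and $P$.
On $V^\perp$ we have $A+P=A$, which contributes at most $m$ further values.

\section{A framework for deterministic methods}\label{sec:frame}

Translate so that $\x_0={\bf0}$. A method is given $f(\x_0)$ and
$\nabla f(\x_0)$ and proceeds as follows.
\begin{align}
&\mbox{\bf Deterministic framework}\notag\\
&\mbox{for }k:=1,2,\ldots\notag\\
&\quad\mbox{choose any }\v_k\in\R^n\notag\\
&\quad\mbox{choose an affine set }{\cal M}_k\subset
\spn\{\v_1,\ldots,\v_k,\nabla f(\x_0),\ldots,\nabla f(\x_{k-1})\}\notag\\
&\quad\x_k:=\mbox{argmin}\{f(\x):\x\in{\cal M}_k\}\label{eq:frame}\\
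&\quad\mbox{receive }\x_k,\ f(\x_k),\ \nabla f(\x_k)\notag\\
&\mbox{end}\notag
\end{align}
The choices may be arbitrary functions of the data received so far, the
dimension, and the parameters of the class. The answer of the method is one of
the $\x_k$. Taking ${\cal M}_k=\{\v_k\}$ gives the usual function-gradient
oracle, which is all that our upper bounds use. Larger sets ${\cal M}_k$ give
line searches and subspace minimizations.

The framework has the following property. Suppose a method generates
$\x_0,\ldots,\x_N$ on a strongly convex function $q$, and a strongly convex $f$
has the same values and gradients as $q$ at these points. Then the method
generates the same points on $f$. This follows by induction, since the
minimizer in \eref{eq:frame} is characterized by the orthogonality of its
gradient to the directions of ${\cal M}_k$.

\section{A potential for narrow clusters}\label{sec:pot}

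In this section we show that a few very narrow intervals can be as hard for
polynomials as their convex hull. Let $T\ge4$, let $m$ be a positive integer,
and put $h=T/m$. For $0<w\le\min(h,1/e)$ define
$$S=\bigcup_{j=0}^{m-1}[e^{jh},e^{jh+w}]\subset[1,e^T],\qquad
s=\log(1/w)\ge1.$$

\begin{lemma}\label{lem:pot}
In each of the two cases
\begin{align*}
\mbox{\rm(a)}&\quad m\ge5T^2s,&\gamma&=25e^{-T/2},\\
\mbox{\rm(b)}&\quad 20ms\le T,&\gamma&=5s\,(20ms/T)^{m-1},
\end{align*}
there is a probability measure $\mu$ on $S$, without atoms, such that
\begin{equation}
\int p^2\,d\mu\ge e^{-2\gamma N}
\label{eq:polybd}
\end{equation}
for every $N$ and every real polynomial $p$ with $\deg p\le N$ and $p(0)=1$.
\end{lemma}

Factor $p$ into at most $N$ terms $1-\zeta\lambda$. For $\lambda\in[1,e^T]$, the
modulus of such a term does not increase if $\zeta$ is replaced first by its
real part and then by the nearest point of $[e^{-T},1]$. We use the variable
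$t=\log\lambda$ and regard $\mu$ as a measure in $t$. By Jensen's inequality, it
suffices to prove that for every $\rho\in[0,T]$,
\begin{equation}
\int\phi\,d\mu\ge-\gamma,\qquad\mbox{where }\phi(t)=\log|1-e^{t-\rho}|.
\label{eq:goal}
\end{equation}
The function $\phi$ is negative and decreasing for $t<\rho$. It satisfies
\begin{equation}
\phi(t)=\max(t-\rho,0)+\log(1-e^{-|t-\rho|})
\ge-\log\left(1+\frac1{|t-\rho|}\right).
\label{eq:phi}
\end{equation}
The mean of $\log(1+1/|t-\rho|)$ over an interval $J$ of length $w$ is largest
when $J$ is centered at $\rho$, so
\begin{equation}
\frac1w\int_J\log\left(1+\frac1{|t-\rho|}\right)dt\le1+\log(1+2/w)\le3s.
\label{eq:mean}
\end{equation}

Consider case (a), in which $h\le1/4$. Let $\alpha=1/2-1/T\ge1/4$, and let $\nu$
have density $\alpha e^{-\alpha t}$ on $[0,\infty)$. We use the classical
integral
$$\int_0^\infty\log|1-y|\,\alpha y^{-\alpha-1}\,dy=\pi\cot(\pi\alpha).$$
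Since $\phi<0$ for $t<0$, it gives
\begin{equation}
\int\phi\,d\nu\ge\pi\cot(\pi\alpha)\,e^{-\alpha\rho}
\ge\frac{\pi^2}{T}e^{-\alpha\rho}.
\label{eq:slack}
\end{equation}
This positive margin will pay for squeezing $\nu$ into the narrow intervals.

First move the mass $e^{-\alpha T}$ that lies beyond $T$ onto $[T-1,T]$,
uniformly, and call the result $\nu'$. Its density is at most $2e^{-\alpha t}$.
Since $\phi(t)\le t-\rho$ for $t>\rho$, the $\nu$-mean of $\phi$ over
$[T,\infty)$ is at most $T-\rho+4$. By \eref{eq:phi} and
$-\int_\R\log(1-e^{-|x|})\,dx=\pi^2/3<4$, the mean of $\phi$ over $[T-1,T]$ is
at least $T-\rho-5$. Therefore
\begin{equation}
\int\phi\,d\nu'\ge\int\phi\,d\nu-9e^{-\alpha T}.
\label{eq:tail}
\end{equation}

Next, let $\tau$ map each cell $[jh,(j+1)h)$ affinely and increasingly onto
$[jh,jh+w)$, and let $\mu$ be the image of $\nu'$ under $\tau$. Note that
$t-h\le\tau(t)\le t$. We bound the integral of $\phi(t)-\phi(\tau(t))$ against
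$\nu'$ over three ranges.

For $t<\rho$, the integrand is nonpositive because $\phi$ is decreasing there.

The range $\rho<t\le\rho+2h$ meets at most three cells. On it $\phi(t)\le0$ and
the density of $\nu'$ is at most $2e^{-\alpha\rho}$. By \eref{eq:phi} and
\eref{eq:mean}, its contribution is at most $18hs\,e^{-\alpha\rho}$.

For $t>\rho+2h$, use $\phi'(x)\le1+1/(x-\rho)$, valid for $x>\rho$, to get
$\phi(t)-\phi(\tau(t))\le h(1+2/(t-\rho))$. The contribution is at most
\begin{align*}
2he^{-\alpha\rho}\int_{2h}^\infty\left(1+\frac2x\right)e^{-x/4}\,dx
&\le2he^{-\alpha\rho}\left(12+2\log\frac1{2h}\right)\\
&\le28hs\,e^{-\alpha\rho}&&\mbox{(since $w\le h$)}.
\end{align*}
Adding the three ranges,
\begin{align*}
\int\phi\,d\mu
&\ge\left(\frac{\pi^2}{T}-46hs\right)e^{-\alpha\rho}-9e^{-\alpha T}
&&\mbox{(by \eref{eq:slack} and \eref{eq:tail})}\\
&\ge-9e^{-\alpha T}&&\mbox{(since $hs\le1/(5T)$)}\\
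&\ge-25e^{-T/2}.
\end{align*}
This is \eref{eq:goal} in case (a).

In case (b), put $\theta=h/(20s)\ge1$, so that $h\ge20$ and
$\theta e^{-h/4}\le1/2$. Let $\mu$ be uniform on each interval $[jh,jh+w]$, with
mass $\mu_j$ proportional to $\theta^{-j}$. Choose $j\in\{0,\ldots,m-1\}$ with
$jh$ nearest to $\rho$. Interval $j$ contributes at least $-3s\mu_j$ to
\eref{eq:goal}, by \eref{eq:mean}. On an interval $i<j$ we have
$\rho-t\ge(j-i)h/4$, and hence $\phi\ge-2e^{-(j-i)h/4}$. These intervals
together contribute at least
$$-2\mu_j\sum_{k\ge1}(\theta e^{-h/4})^k\ge-2s\mu_j.$$
On an interval $i>j$ we have $t-\rho\ge h/2$, and hence $\phi\ge h/4$. If
$j<m-1$, interval $j+1$ contributes at least $\mu_jh/(4\theta)=5s\mu_j$, so the
total is nonnegative. If $j=m-1$, the total is at least
$-5s\mu_{m-1}\ge-5s\theta^{-(m-1)}$. This proves Lemma~\ref{lem:pot}.

\section{Interpolation with rank-two Hessians}\label{sec:interp}

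The second tool matches first-order data at finitely many points by a function
whose Hessian is everywhere a scalar matrix plus a matrix of rank at most two.
The bound on the Hessian depends on the number of points but not on their
positions or on the dimension.

\begin{lemma}\label{lem:interp}
There is an absolute constant $C_1\ge1$ with the following property. Let
$Z\subset\R^n$ consist of $K\ge2$ points with least mutual distance $\sigma$,
and let $v$ have an $\omega$-Lipschitz gradient. Then there is a $C^\infty$
function $u$ that has the same values and gradients as $v$ on $Z$ and satisfies,
for every $\x$,
\begin{align}
\nabla^2u(\x)&=a(\x)I+P(\x),\qquad a(\x)\in\R,\quad{\rm rank}\,P(\x)\le2,
\label{eq:rank}\\
\Vert\nabla^2u(\x)\Vert&\le C_1\omega K^2,\label{eq:hess}\\
\Vert\nabla^3u(\x)\Vert&\le C_1\omega K^3/\max(\sigma,\dist(\x,Z)).
\label{eq:third}
\end{align}
\end{lemma}

We glue tangent planes, as in Whitney's extension theorem \cite{Whitney}, but
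arrange for at most one cutoff to vary at each point. The arrangement adapts the
growing and merging of balls used by Jerrard \cite{Jerrard} and Sandier
\cite{Sandier} for Ginzburg--Landau vortices.

Let $t_j=2^j\sigma/5$. We construct finite families ${\cal B}_j$ of closed
balls. For $B\in{\cal B}_j$, let $B^+$ be the concentric ball whose radius is
larger by $t_j$. The families have these properties.
\begin{itemize}
\item[(i)] The balls of ${\cal B}_j$ cover $Z$. Each contains some number
$k\ge1$ of points of $Z$ and has radius in $[t_j,(2k-1)t_j]$.
\item[(ii)] The balls $B^+$, $B\in{\cal B}_j$, are pairwise disjoint.
\item[(iii)] Each such $B^+$ lies in a ball $B'\in{\cal B}_{j+1}$.
\end{itemize}
Let ${\cal B}_0$ consist of the balls of radius $t_0$ about the points of $Z$.
To construct ${\cal B}_{j+1}$, start from the balls $B^+$, each credited with the
$k$ points it contains. Their radii lie in $[t_{j+1},kt_{j+1}]$. As long as two
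balls are within distance $2t_{j+1}$ of each other, replace them by the smallest
ball containing both, and credit it with the points of both. If the two radii
are $r_1$ and $r_2$, the new radius is at most $r_1+r_2+t_{j+1}$, so the bound
$(2k-1)t_{j+1}$ is preserved. When the merging stops, (ii) holds, and each ball
contains exactly the points credited to it. By (ii), some family ${\cal B}_J$
consists of a single ball $B_*$.

For each ball $B$, choose a point of $Z\cap B$ and let $T_B$ be the affine
function tangent to $v$ there. Fix a smooth $\chi$ equal to $1$ on
$(-\infty,1/4]$ and to $0$ on $[3/4,\infty)$. For $B\in{\cal B}_j$ with center
$\c$ and radius $r$, put $\chi_B(\x)=\chi((\Vert\x-\c\Vert-r)/t_j)$. Define
\begin{equation}
u=T_{B_*}+\sum_{j<J}\ \sum_{B\in{\cal B}_j}\chi_B\cdot(T_B-T_{B'}).
\label{eq:udef}
\end{equation}
Near a point of $Z$, we have $\chi_B=1$ if $B$ contains that point and
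$\chi_B=0$ otherwise. The sum telescopes to the tangent function of $v$ at that
point, so $u$ interpolates as required.

The function $\chi_B$ is locally constant outside the shell $B^+\setminus B$.
Shells of the same level are disjoint by (ii). By (iii), a shell lies inside a
ball of each higher level, and by (ii) that ball meets no shell of its own
level. Thus all the shells are disjoint. Outside them $u$ is locally affine. In
the shell of $B\in{\cal B}_j$, it equals $\chi_BD$ plus a locally affine
function, where $D=T_B-T_{B'}$. There
$$\nabla^2u=D\,\nabla^2\chi_B+\nabla\chi_B\nabla D^T+\nabla D\,\nabla\chi_B^T.$$
Since $\chi_B$ is radial, $\nabla\chi_B$ is parallel to $\x-\c$, and
$\nabla^2\chi_B$ is a scalar matrix plus a multiple of $(\x-\c)(\x-\c)^T$. This
gives \eref{eq:rank}, with the range of $P$ contained in
$\spn\{\x-\c,\nabla D\}$.

The point $\x$ and both points of tangency lie in $B'$, whose diameter is at
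most $8Kt_j$. Comparing each tangent function with $v$ yields
$$|D(\x)|\le\omega(8Kt_j)^2,\qquad\Vert\nabla D\Vert\le8\omega Kt_j.$$
Also $\Vert\x-\c\Vert\ge t_j$, so $\Vert\nabla^i\chi_B\Vert=O(t_j^{-i})$ for
$i\le3$, with constants independent of $n$. Hence
$\Vert\nabla^2u\Vert=O(\omega K^2)$ and
$\Vert\nabla^3u\Vert=O(\omega K^2/t_j)$. Finally, $t_j\ge\sigma/5$ and
$t_j\ge\dist(\x,Z)/(8K)$. This proves Lemma~\ref{lem:interp}.

\section{Analysis of deterministic methods}\label{sec:lower}

From now on $T=\log(\kappa/4)\ge4$, and $c_1=1/(162C_1)$. The two tools combine
as follows.

\begin{lemma}\label{lem:main}
Let $N\ge1$. Suppose $m,w,\gamma$ are as in either case of Lemma~\ref{lem:pot},
and $w\le c_1\eta/N^3$. For every deterministic method there is an
$f\in\Q(\eta,3m)$ on $\R^{3N+1}$ such that $R(\x_k)\ge e^{-2\gamma N}$ for all
$k\le N$.
\end{lemma}

We first build a hard quadratic with many distinct eigenvalues, using
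Nemirovsky's resisting oracle \cite{Nem92}. We then replace it by a function in
$\Q(\eta,3m)$ that gives the same answers.

Rescale $S$ and $\mu$ by the factor $2\ell$. Then $S\subset[2\ell,L/2]$, and
\eref{eq:polybd} still holds. By Carath\'eodory's theorem, there is a
probability measure with positive masses $\pi_i$ at distinct points
$\lambda_1,\ldots,\lambda_r\in S$, $r\le2N+1$, that has the same moments as
$\mu$ up to degree $2N$. We have $r\ge N+1$, since no nonzero polynomial has
$\int p^2d\mu=0$.

Consider the quadratic with Hessian ${\rm diag}(\lambda_i)$ and minimizer
$(\sqrt{\pi_i/\lambda_i})_i$. In the Lanczos basis of its gradient at the
origin, it has an unreduced tridiagonal Hessian $G$ and a minimizer $\y^*$ with
$G\y^*=\beta\e_1$ for a scalar $\beta\ne0$. Note that $\Vert\y^*\Vert_G=1$. Any
$\y\in\spn\{\e_1,\ldots,\e_N\}$ satisfies $\y^*-\y=p(G)\y^*$ for some $p$ with
$\deg p\le N$ and $p(0)=1$. Hence
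\begin{equation}
\Vert\y-\y^*\Vert_G^2=\sum_i\pi_ip(\lambda_i)^2\ge e^{-2\gamma N}.
\label{eq:kry}
\end{equation}

Let $n=3N+1$. For a matrix $U$ with orthonormal columns
$\u_1,\ldots,\u_r\in\R^n$, put
$$\hat A=UGU^T+2\ell(I-UU^T),\qquad\b=\beta\u_1,\qquad
q(\x)=\x^T\hat A\x/2-\b^T\x.$$
The columns are chosen while the method runs. Take any $\u_1$. After the method
chooses $\v_k$, $k\le N$, take $\u_{k+1}$ orthogonal to
$$W_k=\spn\{\u_1,\ldots,\u_k,\v_1,\ldots,\v_k\}.$$
At the end, take the remaining columns orthogonal to all the $\v_k$, which is
possible because $r+N\le n$. Thus $\u_j\perp W_k$ whenever $j>k$. Since $G$ is
tridiagonal, the values and gradients of $q$ on $W_k$ depend only on
$\u_1,\ldots,\u_{k+1}$, and the gradients lie in $W_k+\spn\{\u_{k+1}\}$. By
induction, ${\cal M}_k\subset W_k$, and each step can be answered consistently
with the final $q$. Moreover $U^T\x_k\in\spn\{\e_1,\ldots,\e_N\}$. With
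$\x^*=U\y^*$, inequality \eref{eq:kry} gives
\begin{equation}
\Vert\x_k-\x^*\Vert_{\hat A}^2\ge e^{-2\gamma N}\quad(k\le N),\qquad
\Vert\x_0-\x^*\Vert_{\hat A}^2=1.
\label{eq:qhard}
\end{equation}

Now obtain $A$ from $\hat A$ by moving each eigenvalue to the left endpoint of
an interval of $S$ that contains it. Then $A$ has at most $m$ distinct
eigenvalues, and $A\preceq\hat A\preceq e^wA$. The function
$$v(\z)=\z^TA^{-1/2}(\hat A-A)A^{-1/2}\z/2$$
has an $\omega$-Lipschitz gradient with $\omega=2w$. Let
$X=\{\x_0,\ldots,\x_N,\x^*\}$, and apply Lemma~\ref{lem:interp} to $v$ and
$Z=A^{1/2}X$. Here $2\le K\le N+2\le3N$, so
\begin{equation}
C_1\omega K^3\le54C_1wN^3\le\eta/3.
\label{eq:small}
\end{equation}
Define
\begin{equation}
f(\x)=\x^TA\x/2-\b^T\x+u(A^{1/2}\x).
\label{eq:fdef}
\end{equation}
This function has the same values and gradients as $q$ on $X$.

We check that $f\in\Q(\eta,3m)$. By \eref{eq:hess} and \eref{eq:small},
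$$(1-\eta/3)A\preceq\nabla^2f(\x)\preceq(1+\eta/3)A,$$
which implies (Q1) and (Q2). By \eref{eq:rank}, $\nabla^2f(\x)$ is a multiple of
$A$ plus a symmetric matrix of rank at most two, so (Q3) follows from
Lemma~\ref{lem:count}. By \eref{eq:third} and \eref{eq:small}, for
$\x\notin X$,
$$\Vert\nabla^3f(\x)\Vert\le\frac{L^{3/2}}{\ell^{1/2}\,\dist(\x,X)}
=\frac{L\sqrt\kappa}{\dist(\x,X)}.$$
The points within $1/4$ of $X$ fill at most a fraction $K4^{-n}<1/10$ of the
unit ball. Let $\x$ be any other point. If $\Vert\y-\x\Vert\le1/8$, the last
display gives
$\Vert\nabla^2f(\y)-\nabla^2f(\x)\Vert\le8L\sqrt\kappa\,\Vert\y-\x\Vert$.
Otherwise the left side is at most $L\le8L\Vert\y-\x\Vert$. Since
$8\sqrt\kappa\le\kappa$, (Q4) holds.

By the property noted in Section~\ref{sec:frame}, the method generates
$\x_0,\ldots,\x_N$ on $f$. Also $\nabla f(\x^*)={\bf0}$ and $f(\x^*)=q(\x^*)$.
So $R(\x_k)$ is the same for $f$ as for $q$, and \eref{eq:qhard} proves
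Lemma~\ref{lem:main}.

\medskip
We now prove Theorem~\ref{thm:main}. We may assume $N\ge1$. Choose
\begin{equation}
w=\frac{c_1\eta\sqrt\eps}{(N\kappa)^3},\qquad m=\lceil5T^2s\rceil.
\label{eq:params}
\end{equation}
The requirement $w\le h$ holds because $h\ge1/(6Ts)$ and
$ws\le\sqrt w\le\kappa^{-3/2}\le1/(6T)$. Since $N\le\kappa/\eps$, we have
$s=O(\log(\kappa/(\eta\eps)))$, and so $3m\le d$ for a suitable absolute $C$.
Case (a) of Lemma~\ref{lem:pot} applies with $\gamma=50/\sqrt\kappa$, and
$e^{-2\gamma N}\ge\eps$. Lemma~\ref{lem:main} now gives the theorem.

For Theorem~\ref{thm:one}, carry out the same construction for the method that
minimizes over the span of all earlier gradients. The points $\x_k$ are then the
linear CG iterates for $q$. Every listed method generates these points on $q$,
and therefore also on $f$. By \eref{eq:cgsep} and \eref{eq:qhard}, distinct
points of $X$ are at least $\sqrt{\eps/\kappa}$ apart in the $\hat A$-norm. Since
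$\hat A\preceq2A$, we get $\sigma\ge\sqrt{\eps/(2\kappa)}$. Also
$\Vert\x_0-\x^*\Vert\le\ell^{-1/2}$. With $M=\sup\Vert\nabla^3f\Vert$,
\begin{align*}
M\Vert\x_0-\x^*\Vert/\ell
&\le\kappa^{3/2}\cdot54C_1wN^3\sqrt{2\kappa/\eps}
&&\mbox{(by \eref{eq:third})}\\
&\le\eta&&\mbox{(by \eref{eq:params})}.
\end{align*}
This proves Theorem~\ref{thm:one}.

For the lower bound in Theorem~\ref{thm:small}, choose
$$N=\lfloor(\log\kappa)^{d/40}\rfloor,\qquad w=c_1\eta/N^3,\qquad
m=\lfloor d/3\rfloor.$$
Since $d\ge6$, we have $m-1\ge d/8$. Put $y=d\log\log\kappa$. For large $\kappa$
we have $s\le y$, and then $d\le(\log\kappa)^{1/3}$ implies
$T/(20ms)\ge(\log\kappa)^{1/4}$. Case (b) of Lemma~\ref{lem:pot} applies and
gives
$$\gamma N\le5y\,e^{-y/32}e^{y/40}=5y\,e^{-y/160}\le1/2$$
for large $\kappa$, uniformly in $d$. By Lemma~\ref{lem:main}, for some
$f\in\Q(\eta,d)$ we have $R(\x_k)\ge1/e>1/3$ for all $k\le N$.

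\section{Convergence of a randomized Newton method}\label{sec:newton}

The method of Theorem~\ref{thm:rand} is the familiar Newton--Krylov method with
difference quotients \cite{Brown}, with the Hessian frozen at a random point.
Put $M=\kappa L$ and $\delta=\eta\ell/(2Md^2\kappa^d)$.
\begin{align*}
&\mbox{\bf Randomized Newton method}\\
&\bar\x:=\mbox{a uniformly random point of the unit ball centered at }\x_0\\
&\mbox{for }k:=0,1,2,\ldots\\
&\quad\g:=\nabla f(\x_k);\quad\q_1:=\g/\Vert\g\Vert\\
&\quad\mbox{for }i:=1,\ldots,d\\
&\qquad\z_i:=(\nabla f(\bar\x+\delta\q_i)-\nabla f(\bar\x))/\delta\\
&\qquad\q_{i+1}:=\mbox{the normalized part of $\z_i$ orthogonal to }
\q_1,\ldots,\q_i\\
&\quad\mbox{end}\\
&\quad\mbox{choose $\xi_i$ to minimize }
\textstyle\Vert\g-\sum_i\xi_i\z_i\Vert\\
&\quad\textstyle\x_{k+1}:=\x_k-\sum_i\xi_i\q_i\\
&\mbox{end}
\end{align*}
The method stops if $\g={\bf0}$, and the inner loop ends early if the orthogonal
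part vanishes. Producing $\x_k$ takes at most $1+k(d+1)$ gradients.

With probability at least $9/10$, the point $\bar\x$ satisfies the inequality in
(Q4). Assume that it does, and let $H=\nabla^2f(\bar\x)$. Then
$\Vert\z_i-H\q_i\Vert\le M\delta/2$. Since the $\q_i$ are orthonormal, the
matrix $E=\sum_i(\z_i-H\q_i)\q_i^T$ satisfies
\begin{equation}
\z_i=(H+E)\q_i,\qquad\Vert E\Vert\le\frac{\eta\ell}{4d\kappa^d}.
\label{eq:E}
\end{equation}
So the inner loop is the exact Arnoldi process for $H+E$, and
$\y=\sum_i\xi_i\q_i$ minimizes $\Vert\g-(H+E)\y\Vert$ over the $d$th Krylov
space of $H+E$ and $\g$.

Let $p(\lambda)=\prod_i(1-\lambda/\lambda_i)$, the product being over the
distinct eigenvalues of $H$. Then $p(H)=0$ and $\deg p\le d$. Each factor has
norm at most $\kappa$ at both $H$ and $H+E$. Changing one factor at a time,
$$\Vert\g-(H+E)\y\Vert\le\Vert p(H+E)\g\Vert
\le d\kappa^{d-1}\Vert E\Vert\,\Vert\g\Vert/\ell.$$
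The vector $(H+E)\y$ is an orthogonal projection of $\g$, so
$\Vert\y\Vert\le2\Vert\g\Vert/\ell$. With \eref{eq:E}, these bounds give
$\Vert\g-H\y\Vert\le\eta\Vert\g\Vert/\sqrt\kappa$, and therefore
\begin{equation}
\Vert H^{-1}\g-\y\Vert_H\le\eta\Vert H^{-1}\g\Vert_H.
\label{eq:inner}
\end{equation}

Write $\e=\x_k-\x^*$. Then $\g=\bar H\e$, where $\bar H$ is an average of
Hessians. By (Q2), $H/(1+\eta)\preceq\bar H\preceq(1+\eta)H$, so
$\Vert\e-H^{-1}\g\Vert_H\le\eta\Vert\e\Vert_H$. Thus
\begin{align*}
\Vert\x_{k+1}-\x^*\Vert_H
&\le\eta\Vert\e\Vert_H+\eta\Vert H^{-1}\g\Vert_H
&&\mbox{(by \eref{eq:inner})}\\
&\le\eta(2+\eta)\Vert\e\Vert_H.
\end{align*}
By (Q2) again, $f(\x)-f(\x^*)$ is within a factor $1+\eta$ of
$\Vert\x-\x^*\Vert_H^2/2$. For $k\ge1$ it follows that
$$R(\x_k)\le(1+\eta)^2(\eta(2+\eta))^{2k}\le(3\eta)^{2k}.$$
If the Hessian has a known global Lipschitz constant, use that constant as $M$
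and take $\bar\x=\x_0$. This proves Theorem~\ref{thm:rand}.

\section{Convergence of a recursive method}\label{sec:rec}

It remains to prove the upper bound in Theorem~\ref{thm:small}. We alternate
short and long steps recursively, as Kelner et al.\ \cite{BSLS} do for separable
functions. The short steps here are inexact proximal steps.

Let $A=\nabla^2f(\x_0)$. Suppose for now that we know numbers
$b_1<\cdots<b_m\le L$, $m\le d$, each of the form $2^j\ell$ with $j\ge0$, such
that every eigenvalue of $A$ lies in some $[b_i,2b_i]$. A {\em level-$i$
problem} is a function
$$\psi(\x)=f(\x)+(b_i-b_1)\Vert\x\Vert^2/2+\mbox{an affine function}.$$
By (Q2), its Hessians lie between $B/1.1$ and $1.1B$, where $B=A+(b_i-b_1)I$.
The eigenvalues of $B$ lie in $[b_i,3b_i]\cup[b_{i+1},2L]$, with the second
interval absent when $i=m$.

We construct a procedure that halves $\psi-\min\psi$, from any starting point,
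with a fixed number $N_i$ of evaluations. At level $m$ the condition number is
less than $4$, so gradient descent gives $N_m=O(1)$.

For $i<m$, put $a=b_i$ and $c=b_{i+1}-b_i$. Given $\y_k$, let
$\g_k=\nabla\psi(\y_k)$. The function $\psi(\x)+c\Vert\x-\y_k\Vert^2/2$ is a
level-$(i+1)$ problem. Applying $O(\log\kappa)$ halvings to it from $\y_k$ yields
a point $\y_{k+1}$ with $\psi(\y_{k+1})\le\psi(\y_k)$ and
$$\Vert\e_k\Vert\le\Vert\g_k\Vert/\sqrt{3\kappa},\qquad\mbox{where }
\e_k=\g_{k+1}+c(\y_{k+1}-\y_k).$$
Let $H$ be the average Hessian of $\psi$ between $\y_k$ and $\y_{k+1}$. Then
$\g_{k+1}-\g_k=H(\y_{k+1}-\y_k)$, and so
$$\g_{k+1}=(cI+H)^{-1}(c\g_k+H\e_k).$$
By the Courant--Fischer theorem, each eigenvalue $\lambda$ of $H$ is at most
$3.3a$ or at least $b_{i+1}/1.1$. In the second case $c/(c+\lambda)\le0.53$.
Also $\Vert\e_k\Vert_H\le\sqrt a\,\Vert\g_k\Vert$. Therefore
$$\Vert\g_{k+1}\Vert_H\le(\sqrt{3.3}+1)\sqrt a\,\Vert\g_k\Vert
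+0.53\Vert\g_k\Vert_H,$$
and converting to the $B$-norm,
\begin{equation}
\Vert\g_{k+1}\Vert_B\le3\sqrt a\,\Vert\g_k\Vert+0.6\Vert\g_k\Vert_B.
\label{eq:filter}
\end{equation}

Take $K=O(\log\kappa)$ such steps. There are two cases. If
$\Vert\g_k\Vert_B>10\sqrt a\,\Vert\g_k\Vert$ for all $k<K$, then
\eref{eq:filter} gives $\Vert\g_K\Vert_B\le0.9^K\Vert\g_0\Vert_B$. Since
$\psi(\y_k)-\min\psi$ and $\Vert\g_k\Vert_B^2/\ell^2$ agree to within a power of
$\kappa$, a suitable $K$ halves the residual. Otherwise some $k<K$ has
$\Vert\g_k\Vert_B\le10\sqrt a\,\Vert\g_k\Vert$, and a long step succeeds:
\begin{align*}
\psi(\y_k)-\psi\left(\y_k-\frac{\g_k}{110a}\right)
&\ge\frac{\Vert\g_k\Vert^2}{220a}
&&\mbox{(since $\nabla^2\psi\preceq1.1B$)}\\
&\ge\frac{\psi(\y_k)-\min\psi}{121}
&&\mbox{(since $\nabla^2\psi\succeq aI/1.1$)}.
\end{align*}
In either case, the best of $\y_K$ and the points $\y_k-\g_k/(110a)$ reduces the
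residual by the factor $120/121$. A constant number of repetitions halves it.
Hence $N_i=O(\log^2\kappa)\,N_{i+1}$.

The function $f$ is itself a level-$1$ problem. There are at most
$(2+\log_2\kappa)^d$ possible lists $b_1,\ldots,b_m$, and by (Q3) one of them is
valid. Run two halvings for every list and return the point with the least
value. This achieves $R\le1/4$ with at most $(C'\log\kappa)^{3d}$ evaluations,
for an absolute constant $C'$. That number is at most $(\log\kappa)^{4d}$ for
large $\kappa$, which completes the proof of Theorem~\ref{thm:small}.

\section{Discussion}\label{sec:discussion}\label{sec:disc}

The potential of \cite{KV16} certifies a decrease by a factor
$1+1/\sqrt\kappa$ per step. Theorem~\ref{thm:main} shows that no deterministic
method can certify a better order of decrease, even on functions that are nearly
quadratic and whose every Hessian is easy for linear CG. Agreement with linear
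CG on quadratics and the accelerated bound are compatible, but agreement on
quadratics does not carry finite termination over to nearby functions. In
Theorem~\ref{thm:one} it is precisely this agreement that lets one function
defeat all the classical methods.

A method with both advantages does exist. Alternating the steps of accelerated
gradient with those of the method in Section~\ref{sec:newton}, and keeping the
better point, gives the accelerated bound on every smooth strongly convex
function and the bound of Theorem~\ref{thm:rand} on $\Q(\eta,d)$, each within a
factor of two. What the Newton method does differently is to take all its
difference quotients at one point, where they sample a single matrix. Nash and
Nocedal \cite{NN} observed that truncated Newton methods tend to outperform
limited-memory BFGS on nearly quadratic problems. Theorems~\ref{thm:one}
and~\ref{thm:rand} give an instance on which the advantage is exponential.

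The results have limits. The lower bounds use dimension $3N+1$. In
Theorem~\ref{thm:main} the function depends on the method, and (Q4) cannot be
replaced by a known global Lipschitz bound, as Theorem~\ref{thm:rand} shows. The
Newton method is analyzed in exact arithmetic with
$\log(1/\delta)=O(d\log\kappa+\log(1/\eta))$, so we make no claim about its
behavior at a fixed machine precision.

Two questions remain. We do not know the deterministic complexity for $d$
between $(\log\kappa)^{1/3}$ and $\log^3\kappa$, and in particular the least $d$
at which it reaches $\sqrt\kappa$. We also do not know whether a randomized
method can achieve a bound polynomial in $d$ and $\log\kappa$ when (Q4) is
dropped altogether.

\end{document}
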